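# A Square-root Threshold for Leave-one-out Choice of the Semi-metric in Uniformly Weighted kNN Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-functional partial linear quantile regression, the semi-metric and the number of neighbours are chosen by leave-one-out cross-validation. We determine how many semi-metrics this method can compare. Consider the kNN estimator with uniform weights and truncated fitted values, with bounded scalar covariates and bounded slopes of fixed dimension. For $n$ independent observations and $D\ge n$ semi-metrics, its worst-case regret over all distributions and geometries is

$$\min\{1,\ (\log D/n)^{1/3}+\log D/\sqrt n\}$$

up to logarithmic factors. The method is therefore safe until $\log D$ is about $\sqrt n$, and it can fail beyond that point. With Epanechnikov weights, $n^{11}$ semi-metrics can already cause a constant regret at the median. Both lower bounds use binary responses and $L^2$ semi-metrics on subintervals. The upper bound rests on a one-sided deviation inequality for threshold rules, proved with an approximate form of the dimension bound for equiangular lines.

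**Key words and phrases:** *Cross-validation; Functional data analysis; Nearest neighbours; Quantile regression; Semi-metric.*

**AMS Subject Classifications:** *Primary 62G08, Secondary 60E15, 62H30.*

**Short title:** *Leave-one-out Choice of the Semi-metric*

## 1 Introduction

Semi-functional partial linear models relate a scalar response to a few scalar covariates and a curve (Aneiros-Pérez and Vieu, 2006). The curve enters through a semi-metric, and choosing it is a central practical question in functional data analysis (Ferraty and Vieu, 2006). Natural dictionaries are large: selecting among $r$ wavelengths of a spectrum gives $2^r$ semi-metrics. Ding et al. (2018) introduced the quantile version of the model. They proposed a $k$-nearest-neighbour (kNN) estimator whose semi-metric and neighbourhood size are chosen by leave-one-out cross-validation. Their theorems concern a fixed semi-metric and deterministic bandwidths, and they left the kNN theory open.

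For mean regression, Li (1984) and Azadkia (2019) studied the leave-one-out choice of $k$ in Euclidean space. Rachdi and Vieu (2007), Timmermans et al. (2013) and Kara et al. (2017) studied data-driven tuning for functional covariates under small-ball and regularity conditions. Distribution-free bounds for one kNN classifier go back to Rogers and Wagner (1978) and Devroye and Wagner (1979a,b). The exponential bounds for leave-one-out in Devroye et al. (1996) and Celisse and Mary-Huard (2018) have the form $\exp(-cnx^2/k^2)$, where $c$ depends on the dimension.

No two-sided exponential bound holds uniformly in $k$. Take fair binary responses, $n$ even and $k=n-1$. With probability of order $n^{-1/2}$ the sample is exactly balanced, and then every leave-one-out median is wrong. See Nachum et al. (2025) for a study of this example. Such pessimism does not invalidate selection in expected risk. The danger is optimism, which makes a poor candidate look good.

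In this paper we determine the worst-case optimism over a dictionary, and the resulting regret, up to logarithmic factors. We use uniform weights, bounded scalar covariates and slopes, and truncated fits. We need no small-ball, entropy, smoothness, density or moment condition. The critical dictionary size is $\log D\approx\sqrt n$. By comparison, selection on a held-out half of the sample tolerates $\log D=o(n)$, relative to the best half-sample fit. We also show that the upper bound fails for the Epanechnikov weights used in the numerical work of Ding et al. (2018). Our lower bounds use binary responses, so they apply equally to kNN classification. To our knowledge the threshold, and its dependence on the kernel, are new.

The proof draws on three earlier ideas. Our small-ball inequality combines the blocking argument of Halász (1977), sharpened by Ferber et al. (2022), with the use of the Brascamp–Lieb inequality in Rudelson and Vershynin (2015). The square root comes from counting quadratic polynomials, as in Gerzon's bound for equiangular lines (Lemmens and Seidel, 1973). The passage through hold-out sets of dyadic sizes is related to the stability arguments of Feldman and Vondrák (2019) and Bousquet et al. (2020), although we do not assume uniform stability.

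Section 2 defines the model and the estimator. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Model and estimation

### 2.1 Model

Fix $\tau\in(0,1)$. The semi-functional partial linear quantile model is

$$Y=m_\tau(X)+\mathbf Z^\top\boldsymbol\beta_\tau+\varepsilon_\tau, \tag{1}$$

where $X$ takes values in a measurable space $\mathcal F$, $\mathbf Z\in\mathbb R^p$, and the conditional $\tau$th quantile of $\varepsilon_\tau$ given $(X,\mathbf Z)$ is zero. The model motivates the estimator, but only Corollary 1 assumes that it holds.

### 2.2 Estimation

Let $(X_i,\mathbf Z_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,\mathbf Z,Y)$, with $n\ge2$. Let $\mathcal D$ be a set of semi-metrics on $\mathcal F$, let $\mathcal B\subset\mathbb R^p$, and let $B>0$. A candidate is a triple

$$\lambda=(d,k,\boldsymbol\beta)\in\mathcal D\times\{1,\dots,n-1\}\times\mathcal B.$$

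To break ties, attach an independent uniform variable $U_j$ to each observation. For $x\in\mathcal F$, order the observations lexicographically by $(d(x,X_j),U_j)$. Define $\hat m_\lambda(x)$ as the $\lceil\tau k\rceil$th smallest value of $Y_j-\mathbf Z_j^\top\boldsymbol\beta$ among the first $k$ observations, truncated to $[-B,B]$. Before truncation it minimizes the local check loss with uniform weights, where $\rho_\tau(s)=s\{\tau-I(s<0)\}$.

### 2.3 Tuning parameters selection

Let $\hat m^{(-j)}_\lambda$ be the estimator computed without observation $j$. Define

$$CV(\lambda)=\frac1n\sum_{j=1}^n\left\{\rho_\tau\big(Y_j-\mathbf Z_j^\top\boldsymbol\beta-\hat m_\lambda^{(-j)}(X_j)\big)-\rho_\tau(Y_j)\right\},$$

$$R(\lambda)=\mathbb E\left\{\rho_\tau\big(Y-\mathbf Z^\top\boldsymbol\beta-\hat m_\lambda(X)\big)-\rho_\tau(Y)\ \middle|\ \text{sample}\right\}.$$

Subtracting $\rho_\tau(Y)$ changes no comparison, and it keeps the risk finite for Cauchy errors. Let $\hat\lambda=(\hat d,\hat k,\hat{\boldsymbol\beta})$ be any measurable minimizer of $CV$. Its regret is

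$$\mathrm{Reg}=\mathbb ER(\hat\lambda)-\inf_\lambda\mathbb ER(\lambda).$$

In the last stage of Ding et al. (2018), the slope is instead fixed at a preliminary estimate and only $(d,k)$ is selected. Theorem 1 also covers that version.

## 3 Theoretical properties

We use the following conditions.

- **(C1)** $\mathcal D$ consists of $D<\infty$ jointly measurable semi-metrics.
- **(C2)** $\|\mathbf Z\|\le1$, and $\mathcal B$ is a compact subset of $\{\|\boldsymbol\beta\|\le B\}$.
- **(C3)** Model (1) holds with $|m_\tau|\le B$ and $\boldsymbol\beta_\tau\in\mathcal B$. The matrix $\mathbb E\,\mathrm{Var}(\mathbf Z\mid X)$ is positive definite. On $[-4B,4B]$, the conditional density of $\varepsilon_\tau$ lies between two positive constants.

Put

$$\kappa=\log D+(p+1)\log n,\qquad \psi_n(x)=(x/n)^{1/3}+x/\sqrt n.$$

Below, $C$ denotes an absolute constant and $C_\tau$ depends only on $\tau$.

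**Theorem 1.** *Suppose that C1 and C2 hold. For $0<\delta<1$, with probability at least $1-\delta$,*

$$\sup_\lambda\{R(\lambda)-CV(\lambda)\}\le CB(\log n)^{10}\,\psi_n\big(\kappa+\log(1/\delta)\big). \tag{2}$$

*Consequently,*

$$\mathrm{Reg}\le C_\tau B(\log n)^{10}\psi_n(\kappa). \tag{3}$$

*If $\tilde{\boldsymbol\beta}\in\mathcal B$ is any estimator and $(\tilde d,\tilde k)$ minimizes $CV(\cdot,\cdot,\tilde{\boldsymbol\beta})$, then for every $\lambda=(d,k,\boldsymbol\beta)$,*

$$\mathbb ER(\tilde d,\tilde k,\tilde{\boldsymbol\beta})\le\mathbb ER(\lambda)+2\mathbb E\|\tilde{\boldsymbol\beta}-\boldsymbol\beta\|+C_\tau B(\log n)^{10}\psi_n(\kappa). \tag{4}$$

**Corollary 1.** *Suppose that C1–C3 hold, and let $\|\cdot\|_X$ be the $L^2$ norm under the law of $X$. Then*

$$\mathbb E\big\{\|\hat{\boldsymbol\beta}-\boldsymbol\beta_\tau\|^2+\|\hat m_{\hat\lambda}-m_\tau\|_X^2\big\}\le C'\Big\{\min_{d,k}\mathbb E\|\hat m_{(d,k,\boldsymbol\beta_\tau)}-m_\tau\|_X^2+(\log n)^{10}\psi_n(\kappa)\Big\},$$

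*where $C'$ depends only on $\tau$, $B$, and the density bounds and smallest eigenvalue in C3.*

**Remark 1** The proof uses $D$ only to bound the number of systems of neighbour orderings that $\mathcal D$ induces on $2n$ observations. It therefore applies to countable families with such a bound. For example, for $d^2=\sum_{q\le r}w_qd_q^2$ with rational $w_q\ge0$, counting sign patterns of linear forms replaces $\log D$ by $Cr\log n$.

For the lower bounds there are no scalar covariates, $B=1$, and $X\in L^2[0,1]$. The dictionary consists of the window semi-metrics

$$d_q(x,x')^2=\int_{(q-1)/D}^{q/D}\{x(s)-x'(s)\}^2\,ds,\qquad q=1,\dots,D. \tag{5}$$

**Theorem 2.** *For each $\tau$ there are $c_\tau>0$ and $n_\tau$ with the following property. For all $D\ge n\ge n_\tau$, there is a law of $(X,Y)$ with $Y\in\{0,1\}$ for which the dictionary (5) gives*

$$\mathrm{Reg}\ge c_\tau\min\left\{1,\ \Big(\frac{\log D}{n}\Big)^{1/3}+\frac{\log D}{\sqrt n\,\log n}\right\}.$$

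**Remark 2** Fix $p$ and take $B=1$. The worst-case regret tends to zero if $\log D=o(\sqrt n/\log^{10}n)$. It stays bounded away from zero if $\log D\ge\sqrt n\log n$. When $\log D\asymp n^\alpha$, it has the following order up to logarithmic factors.

| Dictionary size | Worst-case regret |
|---|---|
| $0<\alpha\le1/4$ | $n^{-(1-\alpha)/3}$ |
| $1/4\le\alpha\le1/2$ | $n^{-(1/2-\alpha)}$ |
| $\alpha>1/2$ | $1$ |

Now replace the uniform weights by $K\{d(x,X_j)/H_k(x)\}$. Here $K(u)=\frac34(1-u^2)_+$, $H_k(x)$ is the distance to the $k$th neighbour, and $0/0=0$. The estimator is any minimizer over $[-B,B]$ of the weighted check loss.

**Theorem 3.** *Take these Epanechnikov weights, $\tau=1/2$, and the dictionary (5) with $D=n^{11}$. For all large $n$ there is a law of $(X,Y)$ with $Y\in\{0,1\}$ for which $\mathrm{Reg}\ge1/25$.*

Theorem 1 is deduced from the following inequality for random signs.

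**Theorem 4.** *Let $W$ be an $N\times N$ matrix with entries in $\{0,1\}$ and zero diagonal, and let $u\in\mathbb R^N$. Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs, and put $f_i=I(\sum_jW_{ij}\sigma_j>u_i)$. For all integers $t\ge\ell\ge\max(2,\log N)$,*

$$\mathbb P\Big\{\sum_{i=1}^N\sigma_if_i>C\ell^{10}\big(N^{2/3}t^{1/3}+t\sqrt N\big)\Big\}\le3e^{-t}.$$

**Remark 3** The idea is that many votes can be nearly tied only if their rows of $W$ are close to a space of dimension about $t$. If the low-rank approximation has a negative diagonal entry, leaving an observation out acts like counting it in its own favour. The identity $W_{ij}^2=W_{ij}$ limits the number of such entries in terms of $t^2$. General weights satisfy no such identity, and Theorem 3 exploits this.

## 4 Concluding remarks

For uniformly weighted kNN quantile regression under C1 and C2, leave-one-out selection has a worst-case threshold at $\log D\approx\sqrt n$, and its regret changes form at $\log D\approx n^{1/4}$. With Epanechnikov weights, a polynomial dictionary can already defeat it at the median.

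We have not optimized the logarithmic factors. The laws in Theorems 2 and 3 depend on $n$ and do not satisfy C3, so they leave open whether a positive error density permits larger dictionaries. Corollary 1 bounds the estimation error but does not give a root-$n$ rate for the slope. Finally, (4) allows any preliminary slope, but we do not analyse the first-stage local fits by which Ding et al. (2018) construct theirs.

## 5 Appendix

For $T\subset[N]=\{1,\dots,N\}$, write $\|v\|_T^2=\sum_{j\in T}v_j^2$. We write $T\sim\theta$ when $T$ contains each index independently with probability $\theta$, and $\mathbb E_\theta$ for expectation over such a set alone.

**Lemma A.1.** *Let $H$ be a real $t\times N$ matrix, and let $m=1/\theta\ge4$ be an even integer. Let $\Delta_l(T)$ be the $\|\cdot\|_T$-distance from row $l$ to the span of the other rows, and put $\mu=\sum_l\mathbb E_\theta\{\Delta_l^2/(1+\Delta_l^2)\}$. Then for every $v\in\mathbb R^t$,*

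$$\mathbb P(\|H\sigma-v\|^2\le t)\le e^{t/2}(2\sqrt\theta)^{\mu}.$$

*Proof.* Let $h_j$ be the columns of $H$, and let $g$ be standard normal in $\mathbb R^t$. For any partition $T_1,\dots,T_m$ of $[N]$, the Fourier representation of the Gaussian function and Hölder's inequality give

$$e^{-t/2}\,\mathbb P(\|H\sigma-v\|^2\le t)\le\mathbb Ee^{-\|H\sigma-v\|^2/2}\le\mathbb E\prod_j|\cos\langle g,h_j\rangle|\le\prod_{b=1}^mQ(T_b)^{1/m},$$

where $Q(T)=\mathbb E\prod_{j\in T}\cos^m\langle g,h_j\rangle$.

Fix $T$. Let $S$ be the sum of $m$ independent copies of $\sum_{j\in T}\sigma_jh_j$. Put $\Sigma=I+\sum_{j\in T}h_jh_j^\top$ and $v_j=\Sigma^{-1/2}h_j$. Since $\Sigma^{-1}\preceq I$,

$$Q(T)=\mathbb Ee^{-\|S\|^2/2}\le\mathbb Ee^{-S^\top\Sigma^{-1}S/2}=\mathbb E\prod_{j\in T}\cos^m\langle g,v_j\rangle.$$

We use the Gaussian form of the geometric Brascamp–Lieb inequality (Ball, 1989). If $e_j$ are unit vectors, $c_j>0$, $\sum_jc_je_je_j^\top\preceq I$ and $F_j\ge0$, then

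$$\mathbb E\prod_jF_j(\langle g,e_j\rangle)^{c_j}\le\prod_j\{\mathbb EF_j(g_1)\}^{c_j}.$$

Omit zero columns, and take $c_j=\|v_j\|^2\le1$, $e_j=v_j/\|v_j\|$ and $F_j(s)=|\cos(\sqrt{c_j}s)|^{m/c_j}$. This is allowed because $\sum_jv_jv_j^\top=I-\Sigma^{-1}$. We have

$$F_j(s)\le\exp\{-m\,\mathrm{dist}(s,\pi c_j^{-1/2}\mathbb Z)^2/2\}.$$

Integrating period by period,

$$\mathbb EF_j(g_1)\le m^{-1/2}\Big\{1+2\sum_{z\ge1}e^{-\pi^2(z-1/2)^2/2}\Big\}\le2\sqrt\theta.$$

Hence $Q(T)\le(2\sqrt\theta)^{t-\operatorname{tr}\Sigma^{-1}}$.

The matrix $\Sigma$ is the Gram matrix of the rows of $[I,H_T]$. Thus $1/(\Sigma^{-1})_{ll}$ is the squared distance of the $l$th such row from the span of the others, which is at least $1+\Delta_l(T)^2$. It follows that $t-\operatorname{tr}\Sigma^{-1}\ge\sum_l\Delta_l^2/(1+\Delta_l^2)$.

Assign the indices to the $m$ blocks independently and uniformly. Then each $T_b\sim\theta$, so for some partition the average of these exponents is at least $\mu$. Since $2\sqrt\theta\le1$, the lemma follows. ∎

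Lemmas A.2–A.4 use the setting of Theorem 4. We may assume that each $u_i$ belongs to $\mathbb Z+\frac12$ and that $|u_i|\le N$. The margins $M_i=\sum_jW_{ij}\sigma_j-u_i$ then belong to $\mathbb Z+\frac12$ and satisfy $|M_i|\le2N$.

Let $w_i$ be row $i$ of $W$. For $\mathcal L\subset[N]$, let $V_{\mathcal L}=\mathrm{span}\{w_l:l\in\mathcal L\}$, and let $\Delta_i(T)$ now denote the $\|\cdot\|_T$-distance from $w_i$ to $V_{\mathcal L}$. Put

$$\Theta=\{2^{-j}:j\ge2,\ 2^{-j}\ge1/N\},\qquad r=10t\ell^3.$$

Note that $|\Theta|\le2\ell$.

**Lemma A.2.** *With probability at least $1-e^{-t}$ there is a set $\mathcal L$, depending on $\sigma$, such that $|\mathcal L|\le r$ and*

$$\sum_{i=1}^N\mathbb E_\theta\min\{1,\Delta_i(T)^2/M_i^2\}\le C\ell^2N\sqrt\theta\qquad\text{for all }\theta\in\Theta. \tag{6}$$

*Proof.* Let $s_i$ be the least of $1,2,4,\dots$ that is at least $|M_i|$. Then $s_i\le2|M_i|$, and $s_i$ lies in a fixed set of at most $3\ell$ scales.

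Fix $\theta\in\Theta$, and consider lists of $t$ pairs $(i_l,s'_l)$, each consisting of an index and a scale. Call a list *generic* if the matrix with rows $w_{i_l}/s'_l$ has $\mu\ge t(1-1/\ell)$ in Lemma A.1. This property does not depend on $\sigma$. Call the list *realized* if $s'_l=s_{i_l}$ for every $l$.

Since $\theta\ge e^{-\ell}$, Lemma A.1 shows that a generic list is realized with probability at most $(2e\sqrt\theta)^t$. There are at most $(3\ell N)^t$ lists. By Markov's inequality, outside an event of probability $2\ell e^{-2t}\le e^{-t}$, at most $(6e^3\ell N\sqrt\theta)^t$ generic lists are realized, for every $\theta\in\Theta$. Fix such a $\sigma$.

Call $i$ *$\theta$-good* for $\mathcal L$ if

$$\mathbb E_\theta\{s_i^2/(s_i^2+\Delta_i^2)\}\ge1/(4\ell).$$

Enlarging $\mathcal L$ preserves goodness. Let $U\subset[N]$ have at least $250\ell N\sqrt\theta$ elements. At least half of the $|U|^t$ realized lists with indices in $U$ are not generic. For a uniform $(i_1,\dots,i_t)\in U^t$ and $\mathcal L=\{i_1,\dots,i_{t-1}\}$, symmetry therefore shows that the mean of $\mathbb E_\theta\{s_{i_t}^2/(s_{i_t}^2+\Delta_{i_t}^2)\}$ is at least $1/(2\ell)$. So some choice of $t-1$ indices makes at least $|U|/(4\ell)$ members of $U$ good.

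Apply this repeatedly, taking for $U$ the indices that are not yet good. After at most $5\ell^2$ rounds, fewer than $250\ell N\sqrt\theta$ remain. Doing so for every $\theta$ produces one set $\mathcal L$ of size at most $r$.

If $i$ is $\theta'$-good, then $\mathbb P_{\theta'}(\Delta_i^2\le8\ell s_i^2)\ge1/(8\ell)$. Thus

$$q_i(\theta'):=\mathbb E_{\theta'}\exp(-\Delta_i^2/M_i^2)\ge e^{-34\ell}.$$

For $\theta\le\theta'$ in $\Theta$, split $T\sim\theta'$ at random into $\theta'/\theta$ parts $T_b\sim\theta$. We have $\Delta_i(T)^2\ge\sum_b\Delta_i(T_b)^2$. The indicators $I(j\in T_b)$ are negatively associated. For nonnegative decreasing functions of disjoint groups of them, the mean of the product is therefore at most the product of the means (Joag-Dev and Proschan, 1983). Hence $q_i(\theta')\le q_i(\theta)^{\theta'/\theta}$, and

$$\mathbb E_\theta\min(1,\Delta_i^2/M_i^2)\le2\{1-q_i(\theta)\}\le68\ell\,\theta/\theta'.$$

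Group the indices by the least $\theta'\ge\theta$ in $\Theta$ at which they are not good. The left side of (6) is at most

$$250\ell N\sqrt\theta+\sum_{\theta'>\theta}250\ell N\sqrt{\theta'}\cdot\frac{136\ell\theta}{\theta'}+272\ell\theta N,$$

where the last term covers indices that are good at every $\theta'\ge\theta$. Summing the geometric series proves (6). ∎

Let $V^{(2)}_{\mathcal L}$ be the span of the coordinatewise products $w_lw_{l'}$ with $l,l'\in\mathcal L$. It has dimension at most $|\mathcal L|^2$. It contains $V_{\mathcal L}$, because the entries of $W$ are zero or one. Say that $T$ *exposes* $i$ if some $v\in V_{\mathcal L}^{(2)}$ satisfies $|v_i|>\|v\|_{T\setminus\{i\}}$. If $T$ does not expose $i$, neither does any larger set.

**Lemma A.3.** *Let $|\mathcal L|\le r$ and $\theta_0\in\Theta$.*

*(i) There is a set $J=J(W,\mathcal L,\theta_0)$ with $|J|\le8\ell r^2/\theta_0$ such that $T\sim\theta_0$ exposes each $i\notin J$ with probability at most $1/N$.*

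*(ii) If $T$ does not expose $i$, then every $A\in V_{\mathcal L}$ satisfies*

$$|A_i|\le\|A\|_{T\setminus\{i\}},\qquad\mathrm{dist}(A_i,\{0,1\})\le3\|w_i-A\|_{T\setminus\{i\}}.$$

*Proof.* (i) Consider the orthogonal projection of $\mathbb R^T$ onto the restriction of $V^{(2)}_{\mathcal L}$ to $T$. Its trace is at most $r^2$, and its diagonal entry exceeds $1/2$ at every exposed $i\in T$. So $T$ exposes at most $2r^2$ of its own members. Exposure of $i$ depends only on $T\setminus\{i\}$. With $\theta_1=\theta_0/(2\ell)$, we get

$$\theta_1\sum_i\mathbb P_{\theta_1}(T\text{ exposes }i)\le2r^2.$$

Let $J$ be the set where this probability exceeds $1/2$. A set $T\sim\theta_0$ can be coupled to contain $2\ell$ independent sets of density $\theta_1$. It therefore exposes $i\notin J$ with probability at most $2^{-2\ell}\le1/N$.

(ii) The first inequality follows from $V_{\mathcal L}\subset V_{\mathcal L}^{(2)}$. For the second, put $e=w_i-A$, $\Delta=\|e\|_{T\setminus\{i\}}$ and $x=\mathrm{dist}(A_i,\{0,1\})$. Since $W_{ij}\in\{0,1\}$, we have $|A_j^2-A_j|\le|e_j|(1+|e_j|)$. The vector $A^2-A$ belongs to $V_{\mathcal L}^{(2)}$, so

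$$|A_i^2-A_i|\le\Delta(1+\Delta).$$

If $A_i\notin[0,1]$, the left side is $x(1+x)$, and $x\le\Delta$. Otherwise $x\le\min\{1/2,\,2\Delta(1+\Delta)\}\le3\Delta$. ∎

**Lemma A.4.** *Fix $\theta_0\in\Theta$. With probability at least $1-2e^{-t}$ there is a set $\mathcal L$ with $|\mathcal L|\le r$ such that*

$$\sum_{i\notin J(W,\mathcal L,\theta_0)}\sigma_if_i\le C\big(\ell^2N\theta_0^{1/2}+\ell^3\sqrt{tN}\,\theta_0^{-1/4}\big).$$

*Proof.* **Surrogate votes.** Fix $\mathcal L$ with $|\mathcal L|\le r$, and let $J$ be the corresponding set. Give each index an independent uniform $\omega_j\in[0,1]$ and an independent uniform sign $\zeta_j$. Write $\mathbb E^*$ and $\mathbb P^*$ for integration over these variables alone. Put

$$T_\theta=\{j:\omega_j\le\theta\},\qquad T_\theta^+=\{j\in T_\theta:\zeta_j=1\}.$$

For $\theta\in\Theta$ with $\theta\ge\theta_0$, let $A^{i,\theta}\in V_{\mathcal L}$ be a best approximation to $w_i$ on $T_\theta\setminus\{i\}$. Select it by a rule depending only on $W$, $\mathcal L$, $i$ and that set. Denote its error by $\Delta_i^\theta$, and define

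$$S_i^\theta=\sum_{j\in T_\theta\setminus\{i\}}\zeta_j(W_{ij}-A_j^{i,\theta})\sigma_j,\qquad M_i^\theta=M_i+A_i^{i,\theta}\sigma_i-S_i^\theta,\qquad f_i^\theta=I(M_i^\theta>0).$$

Set $f_i^{1/2}=0$, and put

$$G_\theta=\sum_{i\notin J}\sigma_i\,\mathbb E^*f_i^\theta,\qquad F_\theta=\sum_{i\notin J}\mathbb P^*(f_i^\theta\ne f_i^{2\theta}).$$

**Concentration.** For $i\in T_\theta^+$, the terms of $M_i^\theta$ that involve the signs on $T_\theta^+$ add up to $\sum_{j\in T_\theta^+}A_j^{i,\theta}\sigma_j$. The same holds for $M_i^{2\theta}$ with $A^{i,2\theta}$, when $2\theta\in\Theta$. These quantities are determined by the sums $\sum_{j\in T_\theta^+}W_{lj}\sigma_j$, $l\in\mathcal L$.

Hence, given $\omega$, $\zeta$ and the signs outside $T_\theta^+$, the vector of differences $b_i=f_i^\theta-f_i^{2\theta}$, $i\in T_\theta^+\setminus J$, takes at most $(N+1)^r\le e^{2\ell r}$ values. Summing the sub-Gaussian bound over these values gives, for each $\eta>0$,

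$$\mathbb E_\sigma\exp\Big\{\sum_{i\in T_\theta^+\setminus J}(\eta\sigma_ib_i-\eta^2b_i^2/2)\Big\}\le e^{2\ell r}.$$

The difference $f_i^\theta-f_i^{2\theta}$ does not depend on $(\omega_i,\zeta_i)$, and $\mathbb P^*(i\in T_\theta^+)=\theta/2$. Jensen's inequality for $\mathbb E^*$ therefore gives

$$\mathbb E_\sigma\exp\Big[\frac\theta2\big\{\eta(G_\theta-G_{2\theta})-\eta^2F_\theta/2\big\}\Big]\le e^{2\ell r}.$$

Take $\eta_\theta=\ell\sqrt{t/N}\,\theta^{-3/4}$. There are at most $e^{2\ell r}$ sets $\mathcal L$ and $2\ell$ values of $\theta$. So with probability at least $1-e^{-t}$, for all of them,

$$G_\theta-G_{2\theta}\le\frac{\eta_\theta F_\theta}2+\frac{10\ell r}{\eta_\theta\theta}. \tag{7}$$

**Comparison.** Suppose that (7) and the conclusion of Lemma A.2 hold, and use the set $\mathcal L$ from that lemma. Call $i$ *clean at $\theta$* if $T_{\theta_0}$ does not expose $i$, and both $\Delta_i^\theta$ and $|S_i^\theta|$ are at most $|M_i|/100$.

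Given $\sigma$ and $\omega$, the variable $S_i^\theta$ has mean zero and variance $(\Delta_i^\theta)^2\le\Delta_i(T_\theta)^2$. By Chebyshev's inequality, (6) and Lemma A.3(i),

$$\sum_{i\notin J}\mathbb P^*(i\text{ is not clean at }\theta)\le C\ell^2N\sqrt\theta. \tag{8}$$

If $i$ is clean at $\theta$, Lemma A.3(ii) provides $z\in\{0,1\}$ with $|A_i^{i,\theta}-z|\le3|M_i|/100$. Since $M_i\in\mathbb Z+\frac12$, we have $|M_i+z\sigma_i|\ge|M_i|/3$. Therefore

$$f_i^\theta=I(M_i+z\sigma_i>0),\qquad\text{and so}\qquad\sigma_if_i\le\sigma_if_i^\theta.$$

If $i$ is also clean at $2\theta$, the first inequality of Lemma A.3(ii) gives $|A_i^{i,2\theta}-A_i^{i,\theta}|\le2|M_i|/100$. Then $f_i^{2\theta}=f_i^\theta$.

By (8), $F_\theta\le C\ell^2N\sqrt\theta$. For $\theta=1/4$ this bound is trivial, since $F_\theta\le N$. Also by (8),

$$\sum_{i\notin J}\sigma_if_i\le G_{\theta_0}+C\ell^2N\sqrt{\theta_0}.$$

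Now (7) gives $G_\theta-G_{2\theta}\le C\ell^3\sqrt{tN}\,\theta^{-1/4}$. Sum over $\theta\ge\theta_0$ and use $G_{1/2}=0$. ∎

**Proof of Theorem 4.** Fix $\ell$. We use induction on $N\le e^\ell$, for all $t\ge\ell$ simultaneously. Write $\Psi=\Psi(N,t)=N^{2/3}t^{1/3}+t\sqrt N$ and $\theta_*=10^6\ell^{16}\Psi^2/N^2$. Let $\theta_0$ be the integer power of two in $[\theta_*,2\theta_*)$.

If $\theta_0>1/4$, then $N\le3000\ell^8\Psi$ and the claim is trivial. This includes $N=1$.

Otherwise $\theta_0\in\Theta$ and $\theta_0\ge(t/N)^{2/3}$. The bound in Lemma A.4 is then at most $C_0\ell^{10}\Psi$, with $C_0$ absolute. Every set $J$ in that lemma satisfies

$$|J|\le800t^2\ell^7/\theta_0\le N/(50\ell^4)^2.$$

Fix a nonempty such $J$, and condition on the signs outside it. The sum $\sum_{i\in J}\sigma_if_i$ has the form in the theorem, with the submatrix $W_{J\times J}$ and shifted thresholds. Apply the induction hypothesis with $t'=21t\ell^4$, noting that $\Psi(|J|,t')\le\Psi/2$.

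There are at most $e^{20t\ell^4}$ possible sets $J$. Outside an event of probability $3e^{-t\ell^4}\le e^{-t}$, all their sums are therefore at most $C\ell^{10}\Psi/2$. Adding the two parts completes the induction, provided that $C\ge\max(3000,2C_0)$. ∎

**Proof of Theorem 1.** Add $n$ independent observations, and let $R'(\lambda)$ be the average loss on them. Losses are bounded by $2B$ in absolute value and are continuous in $\boldsymbol\beta$. Applying Chebyshev's inequality conditionally, at a candidate that violates the bound, gives

$$\mathbb P\big\{\sup_\lambda(R-CV)>x+3B/\sqrt n\big\}\le2\,\mathbb P\big\{\sup_\lambda(R'-CV)>x\big\}. \tag{9}$$

Condition on the pool of $2n$ observations, including their tie-breakers. The training set is distributed as $\{i:\sigma_i=1\}$ for independent uniform signs conditioned on $\sum_i\sigma_i=0$. That event has probability at least $1/(2n+1)$. On it,

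$$n(R'-CV)=-\sum_{i=1}^{2n}\sigma_iL_i,$$

where $L_i$ is the loss at observation $i$ of the fit $\hat m_i$ computed from $\{j\ne i:\sigma_j=1\}$.

For $|z|\le B$,

$$\rho_\tau(v-z)-\rho_\tau(v)=\int_{-B}^B\{I(z>s)-I(0>s)\}\{I(v\le s)-\tau\}\,ds. \tag{10}$$

Apply this with $(v,z)=(Y_i,\mathbf Z_i^\top\boldsymbol\beta)$ and with $(v,z)=(Y_i-\mathbf Z_i^\top\boldsymbol\beta,\hat m_i)$. Writing $y_i=I(Y_i-\mathbf Z_i^\top\boldsymbol\beta>s)$ and $\phi_i=I(\hat m_i>s)$, we obtain

$$-\sum_i\sigma_iL_i=\int_{-B}^B\Big\{\tau\sum_{y_i=1}\sigma_i\phi_i+(1-\tau)\sum_{y_i=0}\sigma_i(1-\phi_i)+\sum_i\sigma_ic_i\Big\}ds. \tag{11}$$

Here $|c_i|\le3$, and $c_i$ is a function of $y_i$, $I(\mathbf Z_i^\top\boldsymbol\beta>s)$, $I(Y_i\le s)$ and $I(s<0)$. By Sauer's lemma, the pair of vectors $(y,c)$ takes at most $2(2n+1)^{2p+3}$ values as $(\boldsymbol\beta,s)$ varies.

Fix $d$, $k$ and $(y,c)$. Call $j$ positive if $y_j=1$, and negative otherwise. Put

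$$b=\lceil\tau k\rceil,\qquad a=k+1-b. \tag{12}$$

For $|s|<B$, we have $\phi_i=1$ exactly when at least $a$ positive training points precede the $b$th negative one in the order seen from $X_i$. Observation $i$ is omitted, and a missing $b$th point is placed at infinity.

Condition on the signs of the negative points. For positive $i$, the position of that $b$th point is now fixed. Thus $\phi_i=I\{\sum_{j:y_j=1}W_{ij}(1+\sigma_j)/2\ge a\}$, for a fixed zero-one matrix $W$ with zero diagonal. Use this formula to define $\phi_i$ for all signs. Theorem 4 then applies to the first sum in (11). Exchanging the two labels shows that it also applies to the second. Hoeffding's inequality handles the third.

Take $\ell=\lceil\log(8n)\rceil$ and $t=\lceil C\{\kappa+\log(1/\delta)\}\rceil$. By a union bound over $d$, $k$ and $(y,c)$, the integrand in (11) is everywhere at most $C\ell^{10}n\psi_n(t)$, except with probability $\delta/(4n+2)$. Conditioning on $\sum_i\sigma_i=0$ and using (9) proves (2).

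Since $R-CV\le4B$, the choice $\delta=1/n$ gives

$$\mathbb E\sup_\lambda(R-CV)\le CB(\log n)^{10}\psi_n(\kappa). \tag{13}$$

Next, $\mathbb E\,CV(\lambda)$ is the expected risk for $n-1$ observations. We compare it with $\mathbb ER(\lambda)$ by the binomial argument of Devroye and Wagner (1979b). Deleting a random observation changes $I\{\hat m_\lambda(x)>s\}$ only if it is among the first $k$ neighbours and exactly $a$ of the first $k+1$ are positive. Given the next neighbour, if there is one, this number of positives is binomial with $a+b$ trials. It equals $a$ with probability at most $C/\sqrt{\min(a,b)}\le C_\tau/\sqrt k$. So the indicator changes with probability at most $C_\tau/\sqrt n$, and (10) gives

$$\mathbb E\,CV(\lambda)\le\mathbb ER(\lambda)+C_\tau B/\sqrt n. \tag{14}$$

Inequality (3) follows from (13), (14) and $CV(\hat\lambda)\le CV(\lambda)$. Order statistics are 1-Lipschitz in the supremum norm, so

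$$CV(\tilde d,\tilde k,\tilde{\boldsymbol\beta})\le CV(d,k,\tilde{\boldsymbol\beta})\le CV(d,k,\boldsymbol\beta)+2\|\tilde{\boldsymbol\beta}-\boldsymbol\beta\|.$$

This gives (4) in the same way. ∎

**Proof of Corollary 1.** Let $e_\lambda=\mathbf Z^\top(\boldsymbol\beta-\boldsymbol\beta_\tau)+\hat m_\lambda(X)-m_\tau(X)$, so that $|e_\lambda|\le4B$. Let $\|e_\lambda\|_2$ be its $L^2$ norm over a new observation. By C3, the excess of $R(\lambda)$ over the risk of the true quantile lies between two positive multiples of $\|e_\lambda\|_2^2$. Hence (3) bounds $\mathbb E\|e_{\hat\lambda}\|_2^2$ by the stated right side. Finally,

$$\|e_\lambda\|_2^2\ge(\boldsymbol\beta-\boldsymbol\beta_\tau)^\top\mathbb E\,\mathrm{Var}(\mathbf Z\mid X)(\boldsymbol\beta-\boldsymbol\beta_\tau),\qquad\|\hat m_\lambda-m_\tau\|_X\le\|e_\lambda\|_2+\|\boldsymbol\beta-\boldsymbol\beta_\tau\|.\qquad∎$$

The last two proofs use a simple embedding. A finite metric space whose nonzero distances are all sufficiently close to 1 is a perturbed regular simplex. Its Gram matrix remains positive definite, so it embeds isometrically in $L^2$ of any interval. We may therefore specify $X$ by coordinates $X^{(1)},\dots,X^{(D)}$ in such spaces, placing coordinate $q$ on window $q$.

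**Proof of Theorem 2.** Constants may depend on $\tau$, and all $o(\cdot)$ terms are uniform in $D\ge n$.

**Construction.** Put $L=\min(\log D,\sqrt n\log n)$, and let $\eta>0$ be a small constant. We use $M$ cells.

- *Case I:* $L\le n^{1/4}\log^{3/2}n$. Take $M=\lfloor\eta L^{2/3}n^{1/3}\rfloor$. No two cells are adjacent. The last cell is called exceptional.
- *Case II:* otherwise. Take an $m\times m$ grid, with $m=\lfloor\eta L/\log n\rfloor$ and $M=m^2$. Two cells are adjacent if they differ in both coordinates. The cells of the last row and column are called exceptional.

In both cases $\sqrt{M/n}$ has the order of the claimed bound, and $M/n^{1/3}\to\infty$. In Case II, also $M/\sqrt n\to\infty$.

Add two sites $\oplus$ and $\ominus$. A cell is at distance 1 from $\oplus$ and from its adjacent cells, and at distance $1+\epsilon$ from $\ominus$. All other distinct pairs are at distance $1+2\epsilon$, where $\epsilon>0$ is small enough for the embedding. The *ball* of a cell is the set of sites within distance 1 of it. Each ball contains the same fraction $\pi$ of the cells: $\pi=1/M$ in Case I and $\pi=1-2/m+2/m^2$ in Case II.

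An observation has type $\oplus$ with probability $(1-\tau)n^{-0.4}$, and then $Y=1$. It has type $\ominus$ with probability $2\tau n^{-0.4}$, and then $Y=0$. Otherwise it is neutral. Let $X^{(1)}$ be a uniform sign, independent of the type. For a neutral observation, let

$$\mathbb P(Y=1\mid X^{(1)})=1-\tau+\gamma X^{(1)},\qquad\gamma=c_0\sqrt{M/n},$$

with $c_0$ small. Its coordinates $X^{(q)}$, $q\ge2$, are independent uniform cells, independent of $(X^{(1)},Y)$. For the other two types, these coordinates all equal the type.

**Risks.** Put $\xi=Y-(1-\tau)$. For $g\in\{0,1\}$ we have $\rho_\tau(Y-g)=\rho_\tau(Y-1)+(1-g)\xi$. We may therefore compute $R$ and $CV$ with the loss $(1-g)\xi$.

Every candidate using $d_q$, $q\ge2$, has risk $O(n^{-0.4})=o(\gamma)$. Every candidate using $d_1$ has risk $O(\gamma)$. The candidate $(d_1,\lfloor n/4\rfloor)$ predicts $I(X^{(1)}=1)$ with probability tending to one, so its expected risk is $-\gamma/2+o(\gamma)$. It suffices to show that $d_1$ is selected with probability tending to zero.

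Restoring a deleted observation can only move the prediction at that observation towards its response. Hence, with probability tending to one,

$$\min_kCV(d_1,k)\ge-\frac1n\sum_{v=\pm1}\Big|\sum_{i:X_i^{(1)}=v}\xi_i\Big|\ge-2\gamma. \tag{15}$$

Let $n_\oplus,n_\ominus$ count the two special types. Let $n_1,n_0$ count the neutral observations with $Y=1$ and $Y=0$. With probability tending to one,

$$n_\oplus\sim(1-\tau)n^{0.6},\quad n_\ominus\sim2\tau n^{0.6},\quad n_1\sim(1-\tau)n,\quad|\tau n_1-(1-\tau)n_0|\le n^{0.55}.$$

Condition on types, responses, first coordinates and tie-breakers satisfying these relations and (15). The coordinates $q\ge2$ remain independent.

**A favourable coordinate.** Fix $q\ge2$. Let $\nu_c$ be the number of neutral ones in cell $c$, and put $s=n_1/M\ge1$ and $j=\lfloor s\rfloor$. Let $G$ be the set of non-exceptional cells with $\nu_c>j$. Call $q$ *favourable* if the following hold.

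- (a) In Case I, no non-exceptional cell has $\nu_c=j+1$, and the last cell has $\nu_c\le2s$. In Case II, each of the first $m-1$ rows and columns contains exactly $h=\lfloor n_1/m\rfloor$ neutral ones.
- (b) At least $c_1M$ cells have $\nu_c\ge s+\sqrt s$, where $c_1>0$ is a small absolute constant.
- (c) In each ball, in $G$, and in the union of the exceptional cells, the number of neutral zeros is within $n^{0.55}$ of its mean given $(\nu_c)$.

In Case I, reveal the first $M-1$ counts in turn. Each is conditionally binomial with success probability at most $1/2$, so it equals $j+1$ with probability at most $C/\sqrt s$. All of them avoid this value with probability at least $e^{-CM/\sqrt s}\ge e^{-L/2}$, if $\eta$ is small. The last count exceeds $2s$ with probability at most $e^{-s/3}=o(e^{-L})$.

In Case II, the row and column counts are independent multinomial vectors. The prescribed vector has chi-square distance at most $2m$ from its mean. By the method of types, its probability is at least $(n+1)^{-m}e^{-2m}$. So (a) has probability at least $e^{-L/2}$ if $\eta$ is small.

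For $s\ge1$, a Poisson variable with mean $s$ is at least $s+\sqrt s$ with probability bounded below. By Poissonization, (b) fails with probability at most $3\sqrt n\,e^{-cM}=o(e^{-L})$. Given $(\nu_c)$, Hoeffding's inequality shows that (c) holds with probability $1-o(1)$.

Thus $q$ is favourable with probability at least $D^{-1/2}/2$. With probability tending to one, some $q$ is favourable.

**Its cross-validation score.** Choose $k$ so that the number $a$ in (12) is

$$a=n_\oplus+j+1\quad\text{(Case I)},\qquad a=n_\oplus+n_1-2h+2j+1\quad\text{(Case II)}.$$

This is possible because $k+1-\lceil\tau k\rceil$ takes every positive integer value. In both cases $a=n_\oplus+\pi n_1+O(1)$. Therefore

$$b=\frac{\tau a}{1-\tau}+O(1)=\pi n_0+\{\tau+o(1)\}n^{0.6},$$

and $k=a+b-1\le n-1$. By (c), the $b$th zero seen from any cell has type $\ominus$, even after one deletion. The prediction at a cell is thus 1 exactly when its ball contains at least $a$ ones.

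For a non-exceptional cell, the ball contains $n_\oplus+\nu_c$ ones in Case I and $n_\oplus+n_1-2h+2\nu_c$ ones in Case II. This number never equals $a$, by (a) in Case I and by parity in Case II. Deleting one observation therefore does not change the prediction, which is $I(c\in G)$.

By (b) and (c), the sum of $\xi_i$ over the observations in $G$ is

$$\tau\sum_{c\in G}(\nu_c-s)+O(n^{0.55})\ge\{\tau c_1-o(1)\}\sqrt{Mn_1}.$$

The exceptional cells and the two special sites contain $o(\sqrt{Mn})$ observations, and $\sum_i\xi_i=O(n^{0.6})$. Hence $CV(d_q,k)\le-c_2\sqrt{M/n}$, with $c_2>0$ not depending on $c_0$. Taking $c_0<c_2/2$ and using (15), we conclude that $d_1$ is not selected. So $\mathrm{Reg}\ge\gamma/2-o(\gamma)$. ∎

**Proof of Theorem 3.** We use the uncentred check loss. Let $Y$ be a fair bit, and let $X^{(1)}$ be a bit that equals $Y$ with probability $0.6$, whatever the value of $Y$. For every $k$, the semi-metric $d_1$ puts equal weights on the observations with the same first coordinate, and zero weight on the others. So its cross-validation score tends to $0.2$ in probability, and its expected risk tends to $0.2$.

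Let the coordinates $q\ge2$ be independent of each other and of $(X^{(1)},Y)$. Each equals a special site $*$ with probability $1/4$, and is otherwise uniform on $\{1,\dots,n^2\}$. For a sufficiently small $\epsilon>0$, put

$$d(*,v)=1,\qquad d(v,v')^2=1-\epsilon\{(v-v')^2-1\}\quad(v\ne v').$$

Every candidate based on such a coordinate has risk at least $0.25$.

Condition on responses for which the numbers of ones and zeros differ by at most $\sqrt{n\log n}/10$. This event has probability tending to one. Fix $q\ge2$. By Stirling's formula, with probability at least $n^{-2}$, exactly $\lfloor3n/8\rfloor$ ones and exactly $\lfloor3n/8\rfloor$ zeros fall outside $*$.

Given this, let $v_j$ denote their sites. The pairs $(\sum v_j,\sum v_j^2)$ for the ones and for the zeros are independent and identically distributed, and take at most $n^8$ values. By the Cauchy–Schwarz inequality they coincide with probability at least $n^{-8}$. Writing $\xi_j=2Y_j-1$ and summing over observations outside $*$, we then have

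$$\sum_j\xi_j=\sum_j\xi_jv_j=\sum_j\xi_jv_j^2=0. \tag{16}$$

The probability that more than $n/50$ observations outside $*$ share a site with another is at most $2^nn^{-n/100}$. There are $n^{11}-1$ independent coordinates. So with probability tending to one, some $q$ has the stated counts, satisfies (16), and has at most $n/50$ such observations.

For this $q$, take $k=n-1$, and let $i$ be alone at a site outside $*$. Its leave-one-out bandwidth is 1, and observations at $*$ get weight zero. By (16), its weighted vote is a positive multiple of

$$\sum_{j\ne i}\xi_j\{(v_i-v_j)^2-1\}=\xi_i+\sum_j\xi_j\{(v_i-v_j)^2-1\}=\xi_i.$$

The leave-one-out median therefore equals $Y_i$. At most $0.3n$ observations remain. Each of them shares its site with another observation, so its prediction lies in $[0,1]$ and its loss is at most $1/2$. Thus $CV(d_q,n-1)\le0.15$, and $d_1$ is not selected. It follows that $\mathrm{Reg}\ge0.05-o(1)$. ∎
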